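\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Va}{V_{\mathrm{avg}}}
\newcommand{\Vs}{V_{\mathrm{slot}}}
\newcommand{\ee}{\mathrm{e}}

\title{Max-Min Fair Sensor Scheduling under a Per-Slot Constraint: A Cube-Root Bandwidth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $n$ sensors that share a lossless channel and transmit independently of their measurements. Wu, Ren, Hong and Shi minimized the largest average remote estimation error when $R$ transmissions per slot are allowed on average. We ask when the same value can be attained with at most $R$ transmissions in every slot. Suppose that the mean transmission periods of the fair allocation are at distance at least $\delta$ from the integers. We show that the value is then attained exactly, with no extra bandwidth, whenever $R\geq Cn^{1/3}/\delta$ for an absolute constant $C$. For each fixed $\delta<1/2$, we construct instances showing that the order $n^{1/3}$ cannot be improved. Without the condition on the periods, a uniformly random allocation can be implemented exactly with probability $1-O(\sqrt n/R)$ if $R<n/2$. We also deduce that the optimal worst-case additive jitter of $n$ sources that fill a single channel is $\Theta(n^{1/3})$. The positive results are existence theorems.
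\end{abstract}

\section{Introduction}
Sensors in a wireless network report to a remote estimator through a channel of limited bandwidth. A scheduler decides which of them transmit in each time slot. The bandwidth limit applies to every slot, but it is often replaced by a limit on the long-run average, because the sensors can then be treated one at a time. A solution of this relaxed problem may overload individual slots.

Wu et al.~\cite{wu} studied max-min fairness under the average constraint. They formulated a game between an allocator and a judge, computed a fair vector of transmission rates, and gave each sensor a randomized threshold policy of the kind in~\cite{chakravorty}. They left the per-slot constraint for future work. Relaxations of this type go back to Whittle~\cite{whittle}, and the classical guarantee is that, under a stability condition, the loss per agent vanishes as a homogeneous population grows~\cite{weber}.

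In this work, we determine how much bandwidth makes the loss exactly zero. The fairness criterion is what makes this a natural question. The error of a sensor is piecewise linear in its rate, with breakpoints where the mean period is an integer. A weighted sum of errors has a minimizer that puts all active sensors but one at breakpoints, where they must transmit strictly periodically. The max-min criterion equalizes the errors instead, and there is no reason for the resulting periods to be integers. A sensor with mean period $7.4$ must use gaps of $7$ and $8$ slots, but it can use them in any order at no cost. We use this freedom to remove every overload.

Several lines of work concern evenly spaced transmissions. The schedules of~\cite{tijdeman,baruah} keep each cumulative count within one of its target, but they allow a gap to deviate by an amount comparable to the period. Li et al.~\cite{li} studied almost uniform schedules, in which the gaps of a source differ by at most one, and constructed them on one channel for rates that form a divisibility chain. These are the schedules that we need, but for rates with no arithmetic structure. Kempe et al.~\cite{kempe} and Frisch et al.~\cite{frisch} bounded the ratio of the longest gap to the shortest. In particular, \cite{kempe} uses independent random phases and a matching to obtain ratio $1+\epsilon$ when all periods are at least of order $\sqrt{n\log M}/\epsilon$, where $M$ is a common denominator of the rates. Pinwheel scheduling bounds the gaps only from above~\cite{kawamura}. For periods in $[m,2m]$, Fetik~\cite{fetik} recently showed that $O(\log^3m)$ extra slots per gap suffice, and that nearly $\log m$ can be necessary. In that problem a source may be served more often than requested. In ours the rates are fixed and the gaps are bounded on both sides, and the answer is polynomial in $n$.

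We call the distance from a mean period to the nearest integer its \emph{margin}. Our results are the following.
\begin{enumerate}
\item Let the rates sum to an integer $R$ and have margins at least $\delta$. If $R\geq Cn^{1/3}/\delta$, there is a schedule with exactly $R$ transmissions per slot in which every gap is the floor or the ceiling of the mean period (\textbf{Theorem~\ref{th:upper}}). Such a schedule also exists for all but an $O(\sqrt n/R)$ fraction of all rate vectors when $R<n/2$ (\textbf{Theorem~\ref{th:random}}).
\item For every $R\geq2$, there are at most $6500R^3$ rates, with margins tending to $1/2$ as $R$ grows, that admit no such schedule (\textbf{Theorem~\ref{th:lower}}). As a consequence, the optimal worst-case jitter on one fully used channel is $\Theta(n^{1/3})$ (\textbf{Corollary~\ref{cor:jitter}}).
\item For fair allocations with a fixed margin $\delta\in(0,1/2)$, the bandwidth above which the max-min value of~\cite{wu} is always attained under the per-slot constraint is $\Theta(n^{1/3})$ (\textbf{Theorem~\ref{th:main}}). The dynamics, the dimensions and the sizes of the periods are unrestricted.
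\end{enumerate}

The upper bound uses the recent solution of the Koml\'os conjecture~\cite{guo,karingula} together with the halving method of~\cite{lsv}. The lower bound applies Fourier analysis to window counts in the presence of a dominant class of equal periods, as does the lower bound of~\cite{fetik}, although the instance and the estimates are different.

Section~II studies the realization of general rate vectors. Section~III applies the results to fair sensor scheduling. Section~IV gives examples, and Section~V concludes.

\emph{Notations}: The distance from $x$ to the nearest integer is $\langle x\rangle$, and $x_+=\max\{x,0\}$. We write $\ee(x)=\exp(2\pi\sqrt{-1}\,x)$, so that $|\ee(x)-1|\geq4\langle x\rangle$. The length of an interval $I$ is $|I|$. Probability and expectation are $\mathtt{Pr}(\cdot)$ and $\mathbb{E}[\cdot]$. The symbols $C,C_0,C_1,\dots$ denote absolute constants, each at least one.

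\section{The Rate Realization Problem}

\subsection{Realizable Allocations}
Let $1\leq R\leq n$ be integers. An \emph{allocation} is a vector $\bm r\in[0,1]^n$ with $\sum_ir_i=R$. A sensor with $r_i>0$ has \emph{period} $p_i=1/r_i$ and \emph{margin} $\langle p_i\rangle$. The margin of an allocation is the least margin of such a sensor. Sensors with $r_i=0$ never transmit and are omitted in this section.

A \emph{timetable} assigns to each sensor a doubly infinite, strictly increasing sequence of integer slots. The differences between consecutive terms are the \emph{gaps} of the sensor.

\begin{definition}
An allocation is \emph{realizable} if some timetable has the following properties.
\begin{itemize}
\item[(a)] Exactly $R$ sensors transmit in each slot.
\item[(b)] Every gap of sensor $i$ is $\lfloor p_i\rfloor$ or $\lceil p_i\rceil$.
\item[(c)] Sensor $i$ transmits with long-run frequency $r_i$.
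\end{itemize}
\end{definition}

\subsection{Realization above the Threshold}
We first place the transmissions at real times. The following lemma shows that a small freedom in the gaps makes their superposition nearly uniform. Its first error term depends neither on the number of sensors nor on their periods.

\begin{lemma}\label{lem:super}
Let $0<\epsilon\leq1\leq W$, let $(p_i)$ be a finite family of positive numbers, and put $\rho=\sum_i1/p_i$. There are points $t_{i,j}\in[jp_i,(j+2)p_i]$, $j\in\mathbb Z$, with
\[
|t_{i,j+1}-t_{i,j}-p_i|\leq\epsilon,
\]
such that the number $N(I)$ of pairs $(i,j)$ with $t_{i,j}\in I$ satisfies
\[
\big|N(I)-\rho|I|\big|\leq C_0\sqrt{W/\epsilon}+\epsilon\rho
\]
for every interval $I$ with $|I|\leq W$.
\end{lemma}

The proof is in the Appendix. We next let a group of frequently transmitting sensors absorb the remaining error.

\begin{proposition}\label{prop:absorb}
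Let $\bm r$ be an allocation among at most $n$ sensors. Give each sensor a tolerance $\delta_i\in[0,1/2]$ with $p_i-\delta_i\geq1$. Let $0<\eta\leq\delta\leq1/2$. Suppose that the sensors with $\delta_i\geq\delta$ have total rate at least $R/2$, that at most $n_0$ sensors have $\delta_i<\eta$, and that
\begin{equation}\label{eq:cond}
\delta R\geq C_1\Big(n_0+\sqrt{n/(\eta R)}\Big).
\end{equation}
Then some timetable satisfies (a) and (c), and every gap of sensor $i$ lies between $m_i^-=\lfloor p_i-\delta_i\rfloor$ and $m_i^+=\lceil p_i+\delta_i\rceil$.
\end{proposition}

\begin{IEEEproof}
Take $C_1=220C_0$, $W=6n/R$ and $\epsilon=\eta/20$. Let $\mathcal B$ consist of the sensors with $\delta_i\geq\delta$ and $p_i\leq4n/R$, and let $\mathcal A$ consist of the others. Denote their total rates by $\rho_{\mathcal B}$ and $\rho_{\mathcal A}$. The sensors with $p_i>4n/R$ have total rate at most $R/4$, so $\rho_{\mathcal B}\geq R/4$. Since $n\geq R$, we have $m_i^+\leq p_i+2\leq W$ for $i\in\mathcal B$.

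Apply Lemma~\ref{lem:super} to $\mathcal B$, and separately to the sensors of $\mathcal A$ with $\delta_i\geq\eta$. For each remaining sensor put $t_{i,j}=jp_i$, which adds at most one to the counting error. For $\mathcal G\in\{\mathcal A,\mathcal B\}$ and $|I|\leq W$, we obtain
\begin{equation}\label{eq:D}
\big|N_{\mathcal G}(I)-\rho_{\mathcal G}|I|\big|\leq D:=n_0+C_0\sqrt{W/\epsilon}+\epsilon R .
\end{equation}
Condition~\eqref{eq:cond} gives $D\leq\delta R/10$. Hence
\begin{equation}\label{eq:room}
\rho_{\mathcal B}(\delta-\epsilon)>2D.
\end{equation}

Let sensor $i\in\mathcal A$ transmit in the slots $\lfloor t_{i,j}\rfloor$. Its real gaps lie in $[m_i^-,m_i^+]$, so its integer gaps do too. Slot $k$ now has $R-N_{\mathcal A}([k,k+1))\geq\rho_{\mathcal B}-D>0$ vacancies. By~\eqref{eq:D}, the number of vacancies in any $\ell\leq W$ consecutive slots is within $D$ of $\rho_{\mathcal B}\ell$.

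Number the vacancies chronologically by the integers. Number the points of $\mathcal B$ in the same way, breaking ties arbitrarily, and assign each point to the vacancy with the same number. Suppose that two consecutive points of sensor $i\in\mathcal B$ have numbers differing by $d$. Applying~\eqref{eq:D} to the open and closed intervals between them gives
\begin{equation}\label{eq:d}
\rho_{\mathcal B}(p_i-\epsilon)-D\leq d\leq\rho_{\mathcal B}(p_i+\epsilon)+D.
\end{equation}
If their slots differ by less than $m_i^-$, then $d+1$ vacancies lie in $m_i^-$ consecutive slots, and $d<\rho_{\mathcal B}(p_i-\delta)+D$. If their slots differ by more than $m_i^+$, then $m_i^+$ whole slots lie between them, and $d>\rho_{\mathcal B}(p_i+\delta)-D$. Each case contradicts~\eqref{eq:room} and~\eqref{eq:d}. Thus all gaps are as claimed. As $m_i^-\geq1$, no sensor transmits twice in one slot, and (a) holds.

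Finally, $t_{i,j}=jp_i+O(1)$, with a bound that depends on the instance. A point of $\mathcal B$ at time $t$ therefore has number $\rho_{\mathcal B}t+O(1)$, and a vacancy in slot $k$ has number $\rho_{\mathcal B}k+O(1)$. Every point is thus moved a bounded distance, which proves (c).
\end{IEEEproof}

The choice $\delta_i=\langle p_i\rangle$ is always allowed, and it gives $m_i^-=\lfloor p_i\rfloor$ and $m_i^+=\lceil p_i\rceil$. We use it in the next two proofs.

\begin{theorem}\label{th:upper}
Every allocation among at most $n$ sensors with margin at least $\delta>0$ and $R\geq Cn^{1/3}/\delta$ is realizable.
\end{theorem}

\begin{IEEEproof}
Take $\eta=\delta$ and $n_0=0$. Condition~\eqref{eq:cond} becomes $(\delta R)^3\geq C_1^2n$, so $C=C_1^{2/3}$ suffices.
\end{IEEEproof}

Among many sensors, a few will usually have very small margins. Proposition~\ref{prop:absorb} covers this case at a larger bandwidth.

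\begin{theorem}\label{th:random}
Let $R<n/2$. An allocation drawn uniformly from $\{\bm r\in[0,1]^n:\sum_ir_i=R\}$ is realizable with probability at least $1-C_2\sqrt n/R$.
\end{theorem}

\begin{IEEEproof}
The density of $r_i$ at $x\in[0,1]$ is proportional to the density at $R-x$ of a sum of $n-1$ independent uniform variables on $[0,1]$. The latter is nondecreasing up to $(n-1)/2\geq R$. Hence $r_i$ has a nonincreasing density, and its law is a mixture of uniform laws on intervals $[0,b]$ with $b\leq1$.

For $\theta\leq1/2$, the set $\{p:\langle p\rangle<\theta\}$ has measure $2\theta$ in each unit interval. Substituting $x=1/p$, we get
\begin{align*}
\int_0^b\mathbf 1_{\langle1/x\rangle<\theta}\,dx&\leq2\theta\sum_{z\geq0}(1/b+z)^{-2}\leq4\theta b,\\
\int_0^bx\,\mathbf 1_{\langle1/x\rangle<\theta}\,dx&\leq2\theta\sum_{z\geq0}(1/b+z)^{-3}\leq3\theta b^2.
\end{align*}
Therefore $\mathtt{Pr}(\langle p_i\rangle<\theta)\leq4\theta$ and $\mathbb E[r_i\mathbf 1_{\langle p_i\rangle<\theta}]\leq6\theta\,\mathbb E[r_i]$.

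Put $C_2=24C_1+4$, $\delta=2C_1\sqrt n/R$, $\eta=1/R$ and $n_0=\sqrt n$. We may assume $\delta\leq1/2$, since the claim is otherwise trivial. Then~\eqref{eq:cond} holds. By Markov's inequality, the sensors with margin below $\delta$ have total rate above $R/2$ with probability at most $12\delta$. Likewise, more than $n_0$ sensors have margin below $\eta$ with probability at most $4\sqrt n/R$. Outside these two events, Proposition~\ref{prop:absorb} applies.
\end{IEEEproof}

\subsection{An Obstruction below the Threshold}
The exponent $1/3$ comes from comparing two quantities. Sensors with period about $W=n/R$ can absorb a fluctuation of order $R$ in the number of other transmissions in $W$ slots. Lemma~\ref{lem:super} reduces this fluctuation to order $\sqrt W$. We now show that a fluctuation of order $\sqrt W$ can be unavoidable.

\begin{theorem}\label{th:lower}
For every integer $R\geq2$, there is an allocation of positive rates among at most $6500R^3$ sensors, with margin at least $\frac12-\frac1{2R-1}$, for which no timetable satisfies both (a) and (b).
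\end{theorem}

\begin{IEEEproof}
Put $K=64R^2$ and $W=100K$. There are $K$ \emph{probe} sensors, with periods $m_i+\frac12$, where
\[
m_i=2W+100i\in[2W,3W),\qquad0\leq i<K.
\]
Their total rate $\rho$ is at most $1/200$. Let $n_b$ be an integer nearest to $(W+\frac12)(R-\rho)$, and add $n_b$ \emph{bulk} sensors of period $n_b/(R-\rho)$. This period is within $1/(2R-1)$ of $W+\frac12$. The rates sum to $R$, the margins are as claimed, and $K+n_b\leq6500R^3$.

Suppose that a timetable satisfies (a) and (b). The vector of times since the last transmissions takes finitely many values. By repeating the block between two equal values, we may assume that the timetable has some period $T$. For a $T$-periodic function $f$, let $\|f\|^2$ be the mean of $|f|^2$, and put
\[
\hat f(\xi)=\frac1T\sum_{k=0}^{T-1}f(k)\ee(-k\xi),\quad\xi\in\Big\{0,\frac1T,\dots,\frac{T-1}T\Big\}.
\]
Parseval's identity reads $\|f\|^2=\sum_\xi|\hat f(\xi)|^2$.

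\emph{Step 1: The bulk limits the fluctuation.}
Let $Z(k)$ count the probe transmissions in slots $k-W+1,\dots,k$. A bulk sensor transmits at most once in $W$ consecutive slots, and at least once in $W+1$ consecutive slots. Thus (a) gives
\[
RW-n_b\leq Z(k)\leq R(W+1)-n_b.
\]
The values of $Y(k)=\sum_{u=0}^{W-1}Z(k+u)$ therefore lie in an interval of length $RW$, and
\begin{equation}\label{eq:small}
\|Y-\hat Y(0)\|\leq RW/2.
\end{equation}

Let $S_i$ be the set of transmission slots of probe $i$. A transmission at $t$ contributes $(W-|k-t|)_+$ to $Y(k)$. The probe gaps are at least $2W$, so $Y=\sum_iY_i$ with
\[
Y_i(k)=(W-\dist(k,S_i))_+ .
\]
Every point of $S_i+m_i$ is within one of a point of $S_i$, and conversely. Hence $|Y_i(k+m_i)-Y_i(k)|\leq1$, which gives
\begin{equation}\label{eq:almost}
\sum_\xi|\ee(m_i\xi)-1|^2|\hat Y_i(\xi)|^2\leq1.
\end{equation}

\emph{Step 2: Each probe has energy in its own band.}
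Define
\[
I_i=\{\xi:|\xi-1/m_i|\leq5/W^2\}.
\]
These bands avoid zero. They are disjoint, because their centers are more than $100/(9W^2)$ apart. Fix $i$, write $m=m_i$, and put
\[
F(k)=\frac1m\sum_{u=0}^{m-1}Y_i(k+u)\ee(-u/m).
\]
Let $t$ be the first point of $S_i$ with $t\geq k$. Its two neighbors in $S_i$ are within one of $t-m$ and $t+m$. On the slots $k,\dots,k+m-1$, the function $Y_i$ thus differs by at most one from $(W-\dist(\cdot,t+m\mathbb Z))_+$. The formula for the Fej\'er kernel gives
\[
|F(k)|\geq\frac{\sin^2(\pi W/m)}{m\sin^2(\pi/m)}-1\geq\frac{3m}{4\pi^2}-1\geq\frac W7-1 .
\]
On the other hand, $\hat F(\xi)=G(\xi)\hat Y_i(\xi)$, where
\[
G(\xi)=\frac1m\sum_{u=0}^{m-1}\ee\big(u(\xi-1/m)\big).
\]
We have $|G|\leq1$ everywhere. For $\xi\notin I_i$,
\[
|G(\xi)|\leq\frac{|\ee(m\xi)-1|}{4m\langle\xi-1/m\rangle}\leq\frac W{40}|\ee(m\xi)-1|.
\]
By~\eqref{eq:almost}, the frequencies outside $I_i$ contribute at most $W/40$ to $\|F\|$. Consequently,
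\begin{equation}\label{eq:own}
\Big(\sum_{\xi\in I_i}|\hat Y_i(\xi)|^2\Big)^{1/2}\geq\frac W7-1-\frac W{40}\geq\frac W{10}.
\end{equation}

\emph{Step 3: The other probes cannot cancel this energy.}
Let $\xi\in I_i$ and $l\neq i$. Since $|m_l-m_i|/m_i<1/2$,
\[
\langle m_l\xi\rangle\geq\frac{|m_l-m_i|}{m_i}-\frac{5m_l}{W^2}\geq\frac{18|l-i|}W .
\]
Thus $|\ee(m_l\xi)-1|\geq72|l-i|/W$. The Cauchy--Schwarz inequality and $\sum_{l\neq i}|l-i|^{-2}\leq\pi^2/3$ give
\[
\Big|\sum_{l\neq i}\hat Y_l(\xi)\Big|^2\leq(0.03W)^2\sum_l|\ee(m_l\xi)-1|^2|\hat Y_l(\xi)|^2.
\]
Sum this over all $i$ and all $\xi\in I_i$. The bands are disjoint, so~\eqref{eq:almost} bounds the total by $(0.03W)^2K$. The triangle inequality on the union of the bands and~\eqref{eq:own} now yield
\[
\|Y-\hat Y(0)\|\geq(0.1-0.03)W\sqrt K=0.56RW.
\]
This contradicts~\eqref{eq:small}.
\end{IEEEproof}

The two bounds also determine how evenly $n$ sources can share one channel. Consider positive frequencies $f_i$ that sum to one, and a timetable with one transmission per slot in which source $i$ has frequency $f_i$. Its \emph{jitter} is the supremum of $|g-1/f_i|$ over all sources $i$ and all gaps $g$ of source $i$.

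\begin{corollary}\label{cor:jitter}
The least achievable jitter, in the worst case over frequency vectors with at most $n$ entries, is $\Theta(n^{1/3})$.
\end{corollary}

\begin{IEEEproof}
For the upper bound, choose an integer $R=O(n^{1/3})$ with $R^3\geq8C_1^2(n+2R)$. Represent source $i$ by $\lceil2Rf_i\rceil$ sensors that share the rate $Rf_i$ equally. There are at most $n+2R$ sensors, and their periods are at least $2$. Apply Proposition~\ref{prop:absorb} with all tolerances and both $\delta$ and $\eta$ equal to $1/2$. Then list the $R$ transmissions of each slot consecutively. A source represented by one sensor has gaps within $5R/2$ of $1/f_i$. Any other source has $1/f_i<2R$, and its sensors have periods below $4$, so its gaps are below $6R$. The jitter is at most $6R$.

For the lower bound, let $R=\lfloor n^{1/3}/19\rfloor\geq3$, so that $6500R^3\leq n$. Take $f_i=r_i/R$ with $\bm r$ from Theorem~\ref{th:lower}, whose margin exceeds $1/4$. If the jitter were at most $R/4$, the gaps of source $i$ would lie between $R\lfloor p_i\rfloor$ and $R\lceil p_i\rceil$. Merging each block of $R$ slots into one slot would give a timetable satisfying (a) and (b), which is impossible.
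\end{IEEEproof}

\section{Application in Fair Sensor Scheduling}

\subsection{Problem Setup}
We use the model of~\cite{wu}. For $i=1,\dots,n$, process $i$ and its measurements satisfy
\begin{align*}
x^{(i)}(k+1)&=A_ix^{(i)}(k)+w^{(i)}(k),\\
y^{(i)}(k)&=H_ix^{(i)}(k)+v^{(i)}(k).
\end{align*}
The noises are independent, white and Gaussian, with zero means and covariances $Q_i\succeq0$ and $\Sigma_i\succ0$. We assume observability of $(A_i,H_i)$ and controllability of $(A_i,\sqrt{Q_i})$. Each sensor runs a steady-state Kalman filter with error covariance $\overline P_i$, and a transmission delivers its current estimate without loss.

Let $a_i(k)\in\{0,1\}$ indicate a transmission, with the convention $a_i(k)=1$ for $k<0$. Let $\tau_i(k)=\min\{t\geq0:a_i(k-t)=1\}$. The remote estimation error after slot $k$ is $c_i(\tau_i(k))$, where
\[
c_i(\tau)=\Tr h_i^\tau(\overline P_i),\qquad h_i(X)=A_iXA_i^\top+Q_i .
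\]
Since $h_i(\overline P_i)\succeq\overline P_i$, the function $c_i$ is nondecreasing.

A \emph{schedule} is any random array $(a_i(k))_{k\geq0}$ that is independent of the processes and their measurements. This includes all centralized, randomized and history-dependent rules based on the holding times $\tau_i$. The cost of sensor $i$ is
\[
\mathcal J_i=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[c_i(\tau_i(k))].
\]
Let $\Vs$ be the infimum of $\max_i\mathcal J_i$ over the schedules that satisfy $\sum_ia_i(k)\leq R$ for every $k\geq0$.

\subsection{Single Sensor Scheduling}
At rate $r>0$, the threshold policy in~\cite{wu} uses only the gaps $\lfloor1/r\rfloor$ and $\lceil1/r\rceil$. Consider any sequence of such gaps with frequency $r$. A window of $\ell\leq\lfloor1/r\rfloor$ slots contains at most one transmission, and every longer window contains at least one. The fraction of slots with $\tau_i\geq\ell$ is therefore $(1-\ell r)_+$, and the average error is
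\begin{equation}\label{eq:J}
J_i(r)=c_i(0)+\sum_{\ell\geq1}\big(c_i(\ell)-c_i(\ell-1)\big)(1-\ell r)_+ .
\end{equation}
The order of the gaps does not matter. Formula~\eqref{eq:J} also gives the error, possibly infinite, at $r=0$.

The value studied in~\cite{wu} is
\[
\Va=\min\Big\{\max_iJ_i(r_i):\bm r\in[0,1]^n,\ \sum_ir_i\leq R\Big\}.
\]
Each $J_i$ is nonincreasing, so some minimizer has $\sum_ir_i=R$. We call such a minimizer a \emph{fair allocation}.

\subsection{The Fair Value under the Per-Slot Constraint}
The next lemma connects the two values with Section~II.

\begin{lemma}\label{lem:link}
\begin{enumerate}
\item We always have $\Vs\geq\Va$.
\item If a fair allocation $\bm r$ is realizable, then a deterministic schedule with $R$ transmissions per slot has $\mathcal J_i=J_i(r_i)$ for every $i$. In particular, $\Vs=\Va$.
\item Every allocation $\bm r$ with positive entries is the unique fair allocation of an instance of scalar random walks. For this instance, $\Vs=\Va$ only if some timetable satisfies (a) and (b).
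\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For 1), assume $\Vs<\infty$. For each integer $q\geq1$, choose a schedule that obeys the per-slot constraint and a horizon $T_q\geq q$ over which all expected average errors are at most $\Vs+1/q$. Shift this schedule by a time drawn uniformly from $\{0,\dots,T_q-1\}$. The resulting laws on the compact space of binary arrays have a weak limit point. It is shift invariant and obeys the per-slot constraint almost surely.

The function $c_i(\min\{\tau_i(0),L\})$ is continuous on this space. Letting $L\to\infty$ shows that the limit law satisfies $\mathbb E[c_i(\tau_i(0))]\leq\Vs$, where $c_i(\infty)=\sup_\tau c_i(\tau)$. Put $r_i'=\mathbb E[a_i(0)]$, so that $\sum_ir_i'\leq R$. The union bound gives
\begin{equation}\label{eq:union}
\mathtt{Pr}(\tau_i(0)\geq\ell)\geq(1-\ell r_i')_+ .
\end{equation}
By~\eqref{eq:J}, $J_i(r_i')\leq\mathbb E[c_i(\tau_i(0))]\leq\Vs$ for all $i$. This proves 1).

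For 2), follow the timetable from slot zero onward, and apply~\eqref{eq:J} and 1).

For 3), take $A_i=H_i=1$, $Q_i=s_i$ and $\Sigma_i=2s_i$. Then $\overline P_i=s_i$ and $c_i(\tau)=s_i(1+\tau)$. Choose $s_i>0$ so that $J_i(r_i)=1$. Each $J_i$ is strictly decreasing, and every other feasible vector has a smaller entry than $\bm r$ in some coordinate. Hence $\bm r$ is the unique minimizer, and $\Va=1$.

If $\Vs=1$, the limit law above must have $\bm r'=\bm r$, so (a) holds almost surely. Since $c_i$ is strictly increasing, equality must also hold in~\eqref{eq:union} for every $\ell$. For $\ell=\lfloor p_i\rfloor$, this means that no $\ell$ consecutive slots contain two transmissions of sensor $i$. For $\ell=\lceil p_i\rceil$, it means that every $\ell$ consecutive slots contain one. Thus (b) holds almost surely as well.
\end{IEEEproof}

Let $R_\delta(n)$ be the least positive integer with the following property: $\Vs=\Va$ for every instance with at most $n$ sensors, bandwidth $R\geq R_\delta(n)$, and a fair allocation of margin at least $\delta$.

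\begin{theorem}\label{th:main}
If a fair allocation among $n$ sensors has margin at least $\delta>0$ and $R\geq Cn^{1/3}/\delta$, then a deterministic schedule attains $\Vs=\Va$. For every fixed $\delta\in(0,1/2)$ and all sufficiently large $n$,
\[
n^{1/3}/19<R_\delta(n)\leq\big\lceil Cn^{1/3}/\delta\big\rceil .
\]
The lower bound holds already for scalar random walks.
\end{theorem}

\begin{IEEEproof}
The first claim and the upper bound follow from Theorem~\ref{th:upper} and part 2) of Lemma~\ref{lem:link}. For the lower bound, put $R=\lfloor n^{1/3}/19\rfloor$. The allocation of Theorem~\ref{th:lower} has at most $n$ sensors, and its margin is at least $\delta$ when $n$ is large. Parts 1) and 3) of Lemma~\ref{lem:link} turn it into an instance with $\Vs>\Va$.
\end{IEEEproof}

\begin{remark}
Both parts of Theorem~\ref{th:main} concern exact equality. The lower bound shows that no schedule approaches $\Va$, but it does not assert a large gap. The constant $C$ given by our proof is very large, so the upper bound is of asymptotic interest. The schedule need not be periodic, and we do not claim an efficient way to compute it.
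\end{remark}

\section{Examples}
Both examples use the random walks from the proof of Lemma~\ref{lem:link}, for which $J_i(r)=s_i\sum_{\ell\geq0}(1-\ell r)_+$.

\begin{example}
Let $R=2$ and $(s_1,\dots,s_4)=(80,72,60,45)$. The fair allocation is $(5,4,3,2)/7$, and all four errors equal $720/7$. Repeat the seven slots
\[
\{3,4\},\ \{1,2\},\ \{1,3\},\ \{2,4\},\ \{1,3\},\ \{1,2\},\ \{1,2\}.
\]
The four sensors have gaps in $\{1,2\}$, $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, respectively. Hence $\Vs=\Va=720/7$.
\end{example}

The second example adapts the familiar conflict between periods $2$ and $3$ in pinwheel scheduling~\cite{kawamura}. It shows that the margin condition in Theorem~\ref{th:main} cannot simply be dropped, even when $R$ is proportional to $n$.

\begin{example}
For any $R\geq1$, take $2R-1$ sensors with $s_i=28$, one with $s_i=21$ and one with $s_i=12$. The fair periods are $2$, $3$ and $6$, and all errors equal $42$. In a timetable satisfying (a) and (b), the sensors of period $2$ must fill all slots of one parity. The sensor of period $3$ needs slots of both parities. By the argument of Lemma~\ref{lem:link}, $\Vs>42=\Va$.
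\end{example}

\section{Conclusion}
We studied when the max-min fair estimation error under an average bandwidth constraint remains achievable under a per-slot constraint. For fair periods that stay a fixed distance from the integers, the threshold bandwidth is of order $n^{1/3}$. Above it, the sensors can reorder their short and long gaps so that every slot is exactly full. Below it, a family of separated periods can force fluctuations that the other sensors cannot absorb.

For uniformly random allocations we proved only that $R\gg\sqrt n$ suffices, and the true threshold may be smaller. The size of $\Vs-\Va$ below the threshold and the efficient construction of the schedules also remain open.

\section*{Appendix}
\subsection{Balancing Random Functions}
We use the theorem of Guo, Fang and Lu~\cite{guo}, with the constant from the elementary proof in~\cite[Theorem~1.2]{karingula}.

\begin{lemma}[Koml\'os bound]\label{lem:komlos}
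For any vectors $v_1,\dots,v_M\in\mathbb R^d$ of Euclidean norm at most one, there are signs $\sigma_m\in\{-1,1\}$ with $\|\sum_m\sigma_mv_m\|_\infty\leq36$.
\end{lemma}

The same holds for finitely many vectors in $\ell_2$. To see this, truncate the coordinates and keep a sign pattern that occurs infinitely often.

For $w>0$ and a compactly supported Lipschitz function $f$, define
\[
\|f\|_w^2=\frac1w\int f^2+w\int(f')^2 .
\]
The next lemma combines dyadic chaining, Maurey's sampling argument and the halving method of~\cite{lsv}. For related results on choosing one vector from each of several sets, see~\cite{ambrus}.

\begin{lemma}\label{lem:select}
For each $\alpha=1,2,\dots$, let $f_\alpha^u$, $u\in[0,1)$, be a measurable family of Lipschitz functions that vanish outside a bounded set $E_\alpha$. Suppose that each real number lies in finitely many $E_\alpha$, that $\|f_\alpha^u\|_w\leq B$, and that $\int_0^1f_\alpha^u(t)\,du=0$ for all $t$. Then there are values $u_\alpha$ with
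\[
\sup_t\Big|\sum_\alpha f_\alpha^{u_\alpha}(t)\Big|\leq1600B.
\]
\end{lemma}

\begin{IEEEproof}
By scaling, assume $w=B=1$. Let $\Phi f$ be the vector whose coordinates are $f(z)$ and
\[
2^{m/4}\big(f((z+1)2^{-m})-f(z2^{-m})\big),
\]
for $z\in\mathbb Z$ and $m\geq1$. Since $|f(z)|\leq\int_z^{z+1}(|f|+|f'|)$, we have $\sum_zf(z)^2\leq2\int f^2+2\int(f')^2$. By Cauchy--Schwarz, the squared coordinates with a given $m$ sum to at most $2^{-m/2}\int(f')^2$. Hence $\|\Phi f\|_2\leq3\|f\|_w$. Following the binary expansion of $t$ gives
\[
|f(t)|\leq\Big(1+\sum_{m\geq1}2^{-m/4}\Big)\|\Phi f\|_\infty\leq7\|\Phi f\|_\infty .
\]

For uniform $u$, the vector $\Phi f_\alpha^u$ has mean zero and norm at most $3$. The average of $4^\alpha$ independent samples has mean squared norm at most $9\cdot4^{-\alpha}$. We can therefore fix a list of $4^\alpha$ values of $u$ whose vectors have an average of norm at most $3\cdot2^{-\alpha}$.

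Consider the lists with $\alpha\leq M$, and repeat entries so that they have a common length $2^h$. The sum of their averages has maximum norm at most $3$. Pair the entries within each list, and keep one entry of each pair. The sum of the averages changes by $2^{-h}$ times a signed sum of the differences within the pairs. These differences have norm at most $6$. By Lemma~\ref{lem:komlos}, some choice makes the change at most $216\cdot2^{-h}$ in maximum norm.

Repeat this until each list has one entry. The changes total at most $216$, so the selected functions satisfy
\[
\sup_t\Big|\sum_{\alpha\leq M}f_\alpha^{u_\alpha}(t)\Big|\leq7\cdot219<1600.
\]
Each $u_\alpha$ belongs to a finite list that does not depend on $M$, and the sum at each $t$ has finitely many nonzero terms. A diagonal subsequence as $M\to\infty$ completes the proof.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:super}}
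We first define random points that obey the gap constraint for every outcome and whose expected count is exactly uniform. We then fix the randomness one scale at a time.

\subsubsection{The random points}
For $q\in\mathbb Z$, put
\[
w_q=2^qW,\qquad L_q=\big\lceil24\cdot2^{|q|/2}w_q/\epsilon\big\rceil .
\]
Define $q_i$ by $w_{q_i}\leq p_i<2w_{q_i}$. For $q\leq q_i$, let $w_{i,q}=2^{q-q_i}p_i$, which lies in $[w_q,2w_q)$.

Take independent uniform variables $U_{i,q,b}\in[0,1)$ for $q\leq q_i$ and $b\in\mathbb Z$. We call them \emph{knots}, and we call $q$ their \emph{level}. Put $\Delta_{i,q,b}=(U_{i,q,b+1}-U_{i,q,b})\bmod1$. For an integer $j=(b+s)L_q$ with $0\leq s<1$, define
\[
X_{i,q}(j)=2\langle U_{i,q,b}+s\Delta_{i,q,b}\rangle .
\]
The variables $U_{i,q,b}$ and $\Delta_{i,q,b}$ are independent, so $X_{i,q}(j)$ is uniform on $[0,1]$ for every $j$. The value of the formula at $s=1$ agrees with its value at $s=0$ in the next block. Therefore $|X_{i,q}(j+1)-X_{i,q}(j)|\leq2/L_q$ for all values of the knots. Set
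\[
t_{i,j}=jp_i+\sum_{q\leq q_i}w_{i,q}X_{i,q}(j).
\]
For all values of the knots, $t_{i,j}\in[jp_i,(j+2)p_i]$ and
\[
|t_{i,j+1}-t_{i,j}-p_i|\leq\sum_q\frac{4w_q}{L_q}\leq\frac\epsilon6\sum_{q\in\mathbb Z}2^{-|q|/2}\leq\epsilon .
\]

Let $\mu(I)$ be the expectation of $N(I)$ over the knots that have not yet been fixed. Initially, $jp_i+p_iX_{i,q_i}(j)$ is uniform on $[jp_i,(j+1)p_i]$. The rest of $t_{i,j}$ is independent of this term, and its law does not depend on $j$. Summing over $j$ and $i$ shows that initially $\mu(I)=\rho|I|$.

\subsubsection{Fixing one batch of knots}
Define $q_*$ by $\epsilon/8<w_{q_*}\leq\epsilon/4$. We process the levels $q\geq q_*$ in decreasing order. At each level, we fix the knots with even $b$ as one batch, and then those with odd $b$ as a second batch. For these levels,
\begin{equation}\label{eq:L}
L_q\leq32\cdot2^{|q|/2+q}\,W/\epsilon .
\end{equation}

Consider a batch at level $q$. Each point $t_{i,j}$ with $q_i\geq q$ involves exactly one knot of the batch. Each knot is involved in $2L_q$ points, all of the same sensor. Let $g_{i,j}$ be the current density of $t_{i,j}$, and let $g_{i,j}^u$ be its density after its knot in the batch is set to $u$. Then $\int_0^1g_{i,j}^u\,du=g_{i,j}$.

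All higher levels have been fixed. Hence these densities vanish outside a common interval of length $2w_{i,q}\leq4w_q$, contained in $[jp_i,(j+2)p_i]$. Levels $q-1$ and $q-2$ are still random. Each density is therefore the convolution of a probability law with the uniform densities on $[0,w_{i,q}/2]$ and $[0,w_{i,q}/4]$. In particular, it is bounded by $2/w_q$ and has Lipschitz constant at most $8/w_q^2$. Define
\[
\varphi_{i,j}^u(t)=
\begin{cases}
\int_{-\infty}^t(g_{i,j}^u-g_{i,j}),&q\leq0,\\
w_q\big(g_{i,j}^u(t)-g_{i,j}(t)\big),&q>0.
\end{cases}
\]
In both cases, $\varphi_{i,j}^u$ vanishes outside the same interval and has mean zero over $u$. It is bounded by $2$ and has Lipschitz constant at most $16/w_q$.

For a knot $\alpha$ of the batch, let $f_\alpha^u$ be the sum of $\varphi_{i,j}^u$ over the points that involve $\alpha$. Almost every $t$ lies in at most two of the intervals $[jp_i,(j+2)p_i]$ of one sensor. Thus $|f_\alpha^u|\leq4$ and $|(f_\alpha^u)'|\leq32/w_q$ almost everywhere, and the support has measure at most $8L_qw_q$. It follows that
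\[
\|f_\alpha^u\|_{w_q}^2\leq8L_q(4^2+32^2)\leq10^4L_q .
\]
There are finitely many sensors, so each $t$ lies in finitely many of these supports. By Lemma~\ref{lem:select}, we can fix the whole batch so that $f=\sum_\alpha f_\alpha^{u_\alpha}$ satisfies $\sup|f|\leq C_3\sqrt{L_q}$.

Let $|I|\leq W$. If $q\leq0$, the change in $\mu(I)$ is the difference of the values of $f$ at the endpoints of $I$. Its size is at most $2C_3\sqrt{L_q}$. If $q>0$, the change is $w_q^{-1}\int_If$, and its size is at most $2^{-q}C_3\sqrt{L_q}$. By~\eqref{eq:L}, both bounds are at most
\[
12C_3\,2^{-|q|/4}\sqrt{W/\epsilon}.
\]
These bounds are summable over $q\in\mathbb Z$. After all batches at levels $q\geq q_*$ have been fixed, we therefore have
\begin{equation}\label{eq:mu}
\big|\mu(I)-\rho|I|\big|\leq C_4\sqrt{W/\epsilon}\qquad(|I|\leq W).
\end{equation}

\subsubsection{The remaining knots}
The levels below $q_*$ can now move each point only within an interval of length at most $2w_{q_*}\leq\epsilon/2$. Let $\mu$ be the measure in~\eqref{eq:mu}, which has no atoms, and set all remaining knots to zero. Let $I^+$ and $I^-$ be obtained from $I$ by extending and shortening it by $\epsilon/2$ at each end, with $I^-$ possibly empty. Then
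\[
\mu(I^-)\leq N(I)\leq\mu(I^+).
\]
Since $|I^+|\leq2W$, we may apply~\eqref{eq:mu} to $I^-$ and to the two halves of $I^+$. This gives
\[
\big|N(I)-\rho|I|\big|\leq2C_4\sqrt{W/\epsilon}+\epsilon\rho,
\]
which proves Lemma~\ref{lem:super} with $C_0=2C_4$.\hfill$\blacksquare$

\end{document}
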